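# Minimax Regret of Product Ranking with Multiple Purchases

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) introduced a ranking model in which each consumer has a random attention span and a random purchase budget. They proved $\tilde O(\sqrt T)$ regret with and without contexts, but gave no lower bounds. In this paper, we determine the optimal regret in both settings. Let $N$ be the number of products and $M$ the natural cap on a consumer's expected number of purchases. With consumer features of dimension $m_x$ and joint features of dimension $m_y$, the minimax regret over long horizons and large catalogs is $\tilde\Theta(M\sqrt{m_xT}+m_y\sqrt{MT})$. This removes the factor $N$ from the earlier bound and lowers $m_x^2$ to $\sqrt{m_x}$. Without contexts, we find the minimax regret up to absolute constants for all values of the parameters. We also show that ignorance of the span and budget distributions can raise it by an unbounded factor.

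## 1 Introduction

An online retailer has to learn how consumers browse and buy while he is already ranking products for them. In the model of Xu et al. [1], a consumer scans the list until her attention span or her purchase budget runs out. Both are geometric, with continuation parameters $q\le1-\epsilon_Q$ and $s$. For revenues at most one, the bounds displayed in [1, Theorems 5.3 and 5.5] have order

$$\frac{N\sqrt{T\log T}}{\epsilon_Q}\quad\text{(non-contextual)},\qquad \tilde O\Big(\frac{N(m_y+m_x^2)\sqrt T}{\epsilon_Q}\Big)\quad\text{(contextual)}.$$

Neither bound depends on the budget, which is the feature that distinguishes the model. We find the correct rates in terms of

$$L=\min\{1,N(1-q)\},\qquad M=\min\Big\{N,\frac1{1-qs}\Big\}\le\frac1{\epsilon_Q}.$$

Our contributions are the following.

- **Contextual setting.** We obtain regret $\tilde O(M\sqrt{m_xT}+m_y\sqrt{MT}+Mm_y^2)$ and show that both $\sqrt T$ terms are necessary.
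- **Non-contextual setting.** An algorithm that knows none of $q,s,\epsilon_Q$ has regret $O(\min\{LMT,\sqrt{LMNT}\})$. A matching lower bound holds near every $(q,s)$, for all $N$ and $T$.
- **The value of knowing $(q,s)$.** We also find the minimax regret when $(q,s)$ is known. Over long horizons it is the previous rate multiplied by $\min\{1,\sqrt{N(1-qs)}\}$.

## 2 Related Works

**Consumer choice model.** Cao and Sun [2] study a single-purchase model with abandonment and prove $O(N\sqrt{T\log T})$ regret. Chen et al. [3] allow more general attention spans, and Cao et al. [4] consider multiple clicks under fatigue. We use the model of [1], for which we know of no later improvement.

**Online learning and multi-armed bandit.** Vial et al. [5] show that cascading bandits have minimax regret $\tilde\Theta(\sqrt{NT})$ and that small click probabilities are the hard case. Du et al. [6] obtain this rate with item-dependent rewards. Both allow one click per list. Liu et al. [7, 8] give variance-aware bounds for general bandits with triggered arms. They assume that the reward of every action is monotone in the means, which fails here. Their contextual bound is also linear in the total feature dimension, which here has order $m_y+m_x^2$.

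We borrow several tools. Lemma 4.1 is in the spirit of Weber's proof of the index theorem [9], and it turns ranking into a sleeping bandit [10]. The non-contextual bonus follows the idea of MOSS [11]. The contextual algorithm uses weighted ridge regression [8, 12], determinant doubling [13], tempered likelihoods [14], and a one-dimensional analogue of inverse gap weighting [15].

## 3 Preliminaries

There are $N\ge2$ products with known revenues $r_k\in(0,1]$. For general revenues, multiply all bounds by $r_{\max}$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Consumer choice model.** Let $q\in[0,1)$ and $s\in[0,1]$, where $s=1$ means an unlimited budget. Put
$$a=1-q,\qquad b=1-qs,\qquad\text{so that }0<a\le b\le1.$$
By memorylessness, the model has the following description [1, Lemma 5.1]. A consumer who views product $k$ buys it with probability $\lambda_k$. She then leaves with probability $b$ if she bought it, and with probability $a$ otherwise.

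The retailer sees the outcome of every view. He sees the exit decision only at positions before the last, and we call these views *interior*. An interior view is of *type B* if it has a purchase and of *type A* otherwise. An exit at such a view is a *B-exit* or an *A-exit*.

Let $v_k(\sigma)$ be the probability that $k$ receives an interior view under ranking $\sigma$. Define
$$p_k=a(1-\lambda_k)+b\lambda_k,\qquad \theta_k=b\lambda_k/p_k .$$
A consumer leaves at most once, so
$$\sum_kv_kp_k\le1,\qquad \mathbb E[\#\text{views}]\le L/a,\qquad \mathbb E[\#\text{purchases}]\le M. \tag{1}$$

**Revenue optimization.** Let $\sigma^*$ maximize the expected revenue $\mathrm{Rev}(\sigma)$. Write $\mathrm{Gap}(\sigma)=\mathrm{Rev}(\sigma^*)-\mathrm{Rev}(\sigma)\le M$ and $\mathrm{Reg}_T=\sum_{t\le T}\mathrm{Gap}(\sigma_t)$. With contexts, each gap uses the parameters of consumer $t$.

## 4 Ranking Policy Given Estimated Characteristics

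Let $S$ be a random set that contains each product $k$ independently with probability $p_k$. Let $K(\sigma)$ be the first member of $S$ under $\sigma$.

**Lemma 4.1.** *With $K=K(\sigma)$ and $K^*=K(\sigma^*)$, where $\sigma^*$ sorts by decreasing $r_k\theta_k$,*
$$\mathrm{Gap}(\sigma)=b^{-1}\,\mathbb E\big[r_{K^*}\theta_{K^*}-r_K\theta_K;\ |S|\ge2\big], \tag{2}$$
*and the integrand is nonnegative. For any numbers $\phi_k\ge0$,*
$$b^{-1}\,\mathbb E[\phi_{K(\sigma)};\ |S|\ge2]\le M\sum_kv_k(\sigma)p_k\phi_k. \tag{3}$$

Given estimates $\tilde\lambda_k\in(0,1]$ and $\tilde a,\hat b\ge0$, our algorithms sort by increasing $I_k(\tilde a)$, where
$$I_k(\alpha)=\frac{\hat b+\alpha(1-\tilde\lambda_k)/\tilde\lambda_k}{r_k}.$$
This is the reciprocal of the index in [1, Theorem 4.1]. For the analysis, define with the true $b$
$$\tilde\theta_k=\frac{b\tilde\lambda_k}{\tilde a(1-\tilde\lambda_k)+b\tilde\lambda_k},\quad O_k=(\tilde\theta_k-\theta_k)_+,\quad D_k=(\theta_k-\tilde\theta_k)_+,\quad \delta=\frac{\hat b}b-1.$$

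**Lemma 4.2.** *If $I_k(\tilde a)\le I_l(\tilde a)$ and $0\le\epsilon\le1/2$, then*
$$r_l\theta_l-r_k\theta_k\le2D_l+(1+2|\delta|)O_k+2(|\delta|-\epsilon)_+\theta_k+2\epsilon(2-\theta_k-\theta_l). \tag{4}$$
*Moreover, for every $k$,*
$$p_kO_k\le(a-\tilde a)_+(1-\lambda_k)+\min\Big\{a,\ b(\tilde\lambda_k-\lambda_k)_+,\ 2\sqrt{ab}\,\big(\tilde\lambda_k^{1/2}-\lambda_k^{1/2}\big)_+\Big\}, \tag{5}$$
$$p_kD_k\le(\tilde a-a)_++\frac{\max\{a,\tilde a\}\,(\lambda_k-\tilde\lambda_k)_+}{\max\{a/b,\tilde\lambda_k\}}. \tag{6}$$

**Remark.** In (4), the error $\delta$ multiplies only quantities of the product that the algorithm ranked higher. An error in $b$ of either sign is therefore paid for by data that the algorithm collects anyway. In contrast to [1], we need no optimism about the budget.

## 5 Online Learning of the Ranking Policy

### 5.1 Non-contextual Online Setting

Here all consumers share $(\boldsymbol\lambda,q,s)$.

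#### 5.1.1 Estimation of Parameters

Let $\hat\lambda_k$ be the purchase frequency in the $n_k$ views of product $k$. Let $\tau_j$ count the type A views up to and including the $j$-th A-exit. After $j$ A-exits, set $\hat a=j/\tau_j$ if $j\ge10$, and $\hat a=0$ otherwise. Define $\hat b$ in the same way from type B views.

With $\rho_h(n)=h^{1/4}n^{-3/4}$ and levels $h,J>0$, put
$$\tilde\lambda_k^{1/2}=\min\big\{1,\ \hat\lambda_k^{1/2}+\rho_h(n_k)+T^{-1/2}\big\},\qquad \tilde a=\frac{\hat a}{1+\rho_J(j)}. \tag{7}$$
We take $\tilde\lambda_k=1$ when $n_k=0$, and $\tilde a=0$ when $j=0$.

#### 5.1.2 Algorithm

> **Algorithm 1 (non-contextual).** Input: the revenues and $T$.
> 1. Rank by decreasing revenue until the tenth A-exit.
> 2. Set $a_0=10/\tau_{10}$, $h=T/\max\{1,Na_0\}$ and $J=T\min\{1,Na_0\}$. Discard the data.
> 3. In each remaining round, compute (7) and sort by increasing $I_k(\tilde a)$.

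If $(q,s)$ is known, run only step 3, with $\tilde a=a$, $\hat b=b$ and $h=T/\max\{1,Na\}$. A round takes $O(N\log N)$ time.

#### 5.1.3 Regret Analysis

Define
$$\Phi=\min\{LMT,\sqrt{LMNT}\},\qquad \Phi_0=\min\{LMT,M\sqrt{bLNT}\}.$$

**Theorem 5.1.** *On every instance, Algorithm 1 has $\mathbb E[\mathrm{Reg}_T]\le C\Phi$. Its variant for known $(q,s)$ has $\mathbb E[\mathrm{Reg}_T]\le C\Phi_0$.*

**Theorem 5.2.** *Fix $N\ge2$, $T\ge1$ and $0<a\le b\le1$. Every policy, even one depending on these values, has*

1. *$\mathbb E[\mathrm{Reg}_T]\ge c\Phi_0$ on some instance with exit probabilities $(a,b)$;*
2. *$\mathbb E[\mathrm{Reg}_T]\ge c\Phi$ on some instance with exit probabilities $(a',b)$, where $a/2\le a'\le a$.*

**Remark.** The rate $\Phi$ varies by a factor of at most two over the neighborhood in part 2, so both parts are tight. For $LT\ge1+Nb$, the minimax rates are as follows.

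| Catalog size | $(q,s)$ known | $(q,s)$ unknown |
|---|---|---|
| $N\ge1/a$ | $\sqrt{NT/b}$ | $\sqrt{NT/b}$ |
| $1/b\le N\le1/a$ | $N\sqrt{aT/b}$ | $N\sqrt{aT/b}$ |
| $N\le1/b$ | $N^2\sqrt{abT}$ | $N^{3/2}\sqrt{aT}$ |

Let $H=\min\{N,1/\epsilon_Q\}$. Taking $a=b=1/H$ shows that the class considered in [1, Theorem 5.3] has minimax regret $\Theta(\min\{HT,\sqrt{HNT}\})$. This improves that theorem by a factor of at least $\sqrt{N\log T/\epsilon_Q}$.

### 5.2 Contextual Online Setting

We keep Assumptions 3.1, 5.1 and 5.2 of [1]:
$$\lambda_{t,k}=y_{t,k}^\top\beta^\Lambda,\qquad q_t=x_t^\top\beta^Q\le1-\epsilon_Q,\qquad s_t=x_t^\top\beta^S.$$
The features $x_t\in\mathbb R^{m_x}$ and $y_{t,k}\in\mathbb R^{m_y}$ have norm at most $1$ and may depend on the past. The coefficient vectors have norm at most $U$.

Now $M$ denotes any fixed upper bound on all $M_t=\min\{N,1/b_t\}$. The choice $M=H$ is always valid, and the algorithm does not use $M$. Set
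$$n_0=4HT^2,\qquad \ell=\log\big(1+(1+U)^2n_0^2\big),\qquad R^2=12m_y\ell .$$

#### 5.2.1 Estimation of Parameters

**Purchase probabilities.** Number all views consecutively. View $i$ has feature $y_i$ and purchase indicator $o_i$. Start from $\Sigma_0=(1+U)^{-2}\mathbf I$ and $\hat\beta_0=0$, and define
$$u_i(y)=|y^\top\hat\beta_i|+R\|y\|_{\Sigma_i^{-1}}+\frac1{n_0},\qquad z_i=u_{i-1}(y_i),$$
$$\Sigma_i=\Sigma_{i-1}+\frac{y_iy_i^\top}{z_i},\qquad \hat\beta_i=\Sigma_i^{-1}\sum_{j\le i}\frac{o_jy_j}{z_j}.$$
If $i$ views precede round $t$, set $\tilde\lambda_{t,k}=\min\{1,u_i(y_{t,k})\}$.

**Exit probabilities.** Let $\Omega$ consist of all pairs from a $1/n_0$-net of the ball of radius $U$ in $\mathbb R^{m_x}$, chosen so that $\log|\Omega|\le2m_x\ell$. A pair $\omega$ predicts $q_t$ and $s_t$, which we clip to $[0,1]$. This gives predictions $a^\omega_t,b^\omega_t$, which we clip to $[1/n_0,1-1/n_0]$.

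Give $\omega$ a weight proportional to the square root of its likelihood for the past interior exit decisions. Let $\hat a_t$ and $\hat b_t$ be weighted medians of the predictions.

**Errors.** Suppressing $t$, put
$$f_k=\tilde\lambda_k^{1/2}-\lambda_k^{1/2},\qquad e_A=|\hat a^{1/2}-a^{1/2}|,\qquad e_B=|\hat b^{1/2}-b^{1/2}|.$$
If round $t$ has $n^A$ views of type A and $n^B$ of type B, let
$$F_t=\min\Big\{1,\sum_{k\text{ viewed}}f_k^2\Big\},\qquad E_t=\min\{1,\ n^Ae_A^2+n^Be_B^2\}.$$

**Proposition 5.3.** *Under any ranking policy:*

1. *With probability at least $1-3/T$, we have $\tilde\lambda_{t,k}\ge\lambda_{t,k}$ for all $t\le T$ and all $k$, and $\sum_tF_t\le Cm_y^2\ell^2$.*
2. *$\mathbb E\sum_tE_t\le Cm_x\ell$.*

#### 5.2.2 Algorithm

We use no confidence interval for the attention span, because its width would cost an extra factor $\sqrt{m_x}$. Instead, we shrink $\hat a_t$ by a heavy-tailed random amount. Let $\gamma$ be the largest power of two not exceeding $\min\{1,\sqrt{m_x/T}\}$.

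> **Algorithm 2 (contextual).** Input: the revenues, $T$, $U$ and $\epsilon_Q$. In round $t$:
> 1. Observe the features and compute $\tilde\lambda_{t,k}$, $\hat a_t$ and $\hat b_t$.
> 2. Draw $\xi\in\{1,\frac12,\frac14,\dots,\gamma\}$ with probability proportional to $1/\xi$.
> 3. Sort by increasing $I_k((1-\xi)\hat a_t)$, observe the feedback, and update.

#### 5.2.3 Regret Analysis

**Theorem 5.4.** *Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le C\Big(\ell M\sqrt{m_xT}+\ell\,m_y\sqrt{MT}+\ell^2Mm_y^2\Big).$$

**Theorem 5.5.** *Let $M,m_y\ge2$ be integers, $T\ge\max\{m_x,m_y^2\}$ and $N\ge M2^{m_y}$. Take $\epsilon_Q=1/(2M)$ and $U=\sqrt{m_x+m_y}$. Every policy has*
$$\mathbb E[\mathrm{Reg}_T]\ge c\big(M\sqrt{m_xT}+m_y\sqrt{MT}\big)$$
*on some instance with all $M_t=M$. The first term requires only $N\ge M$.*

**Remark.** Since $H\le1/\epsilon_Q$, the upper bound stays bounded as $N\to\infty$, including its logarithms. In the setting of Theorem 5.5, the two bounds match up to logarithms once $T\ge Mm_y^2$. Combining Theorem 5.4 with $\mathrm{Reg}_T\le MT$ also gives $\tilde O(M(m_y+\sqrt{m_x})\sqrt T)$ at every horizon. Up to logarithms, this improves [1, Theorem 5.5] by a factor of at least $N$.

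## 6 Conclusion

We determined the minimax regret of ranking with multiple purchases, up to constants without contexts and up to logarithms with contexts. The three unknowns call for different treatment. Purchase probabilities are handled by optimism, the attention span by a one-dimensional perturbation, and the budget by a plain estimate.

## A Limitations

Algorithm 2 maintains a net whose size is exponential in $m_x$. We do not know whether its rate can be attained in polynomial time. We do not claim that the additive term $Mm_y^2$ is necessary, or that $m_y\sqrt{MT}$ is optimal for small catalogs. Constants are not optimized, and we report no experiments.

## B Omitted Proofs

### B.1 Proof of Lemma 4.1

Product $k$ is viewed with probability $\prod_{j\text{ before }k}(1-p_j)$, and $r_k\lambda_k=p_kr_k\theta_k/b$. Hence
$$\mathrm{Rev}(\sigma)=b^{-1}\mathbb E[r_K\theta_K;\ S\ne\emptyset].$$
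Sorting by $r_k\theta_k$ maximizes the integrand for every $S$, and all rankings agree when $|S|=1$. This proves (2).

If $k$ is last, the event $\{K=k,\ |S|\ge2\}$ is empty. Otherwise its probability is at most $v_kp_k\min\{1,Nb\}=v_kp_kMb$. This proves (3). ∎

### B.2 Proof of Lemma 4.2

For (4) we may assume $\theta_l>0$. Put $\theta_k'=\theta_k+O_k$, $\theta_l'=\theta_l-D_l$, $X=r_l\theta_l'$ and $Y=r_k\theta_k'$. Since $r_kI_k(\tilde a)=b(\delta+1/\tilde\theta_k)$, the hypothesis gives
$$r_l(\delta+1/\theta_k')\le r_k(\delta+1/\theta_l').$$
Therefore $X-Y\le\delta W$, where
$$W=\theta_k'\theta_l'(r_k-r_l)=Y(\theta_l'-\theta_k')-(X-Y)\theta_k'.$$
Suppose $X\ge Y$. The two expressions for $W$ yield
$$X-Y\le(|\delta|-\epsilon)_+\theta_k'+\epsilon\big(X-Y+|\theta_l'-\theta_k'|\big).$$
Move $\epsilon(X-Y)$ to the left and use $|\theta_l'-\theta_k'|\le2-\theta_k-\theta_l+D_l$. Then (4) follows from $r_l\theta_l-r_k\theta_k\le D_l+O_k+(X-Y)_+$.

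For the other two bounds, drop $k$ and write $\tilde p=\tilde a(1-\tilde\lambda)+b\tilde\lambda$. Direct expansion gives
$$p(\tilde\theta-\theta)=\frac b{\tilde p}\big[(a-\tilde a)\tilde\lambda(1-\lambda)+\tilde a(\tilde\lambda-\lambda)\big].$$
The value $\tilde\theta$ increases in $\tilde\lambda$ and decreases in $\tilde a$.

For (5) we may thus assume $\tilde a\le a$ and $\tilde\lambda\ge\lambda$. Use $\tilde p\ge\max\{\tilde a,b\tilde\lambda\}\ge(\tilde ab\tilde\lambda)^{1/2}$ and $\tilde\lambda-\lambda\le2\tilde\lambda^{1/2}(\tilde\lambda^{1/2}-\lambda^{1/2})$.

For (6) we may assume $\tilde a\ge a$ and $\tilde\lambda\le\lambda$. Use $\tilde p\ge\max\{a,b\tilde\lambda\}$. ∎

### B.3 Proof of Theorem 5.1

Draw in advance independent sequences of purchase outcomes for each product, of type A decisions, and of type B decisions. Let $Z_{k,n}=|\hat\lambda_k^{1/2}-\lambda_k^{1/2}|$ after $n$ views. Let $Z_j^A=|\hat a/a-1|$ and $Z_j^B=|\hat b/b-1|$ after $j$ exits of the corresponding type.

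**Lemma B.1.** *Each of these sequences $(Z_n)_{n\ge1}$ satisfies $\|\sup_{j\ge n}Z_j\|_8\le Cn^{-1/2}$. Consequently, for all $h,x>0$,*
$$\mathbb E\sup_n(Z_n-\rho_h(n))_+^2\le\frac Ch,\qquad \mathbb E\sum_n(Z_n-x)_+\le\frac Cx,\qquad \mathbb E\sum_n\Big(Z_n+\rho_h(n)-\frac2{\sqrt h}\Big)_+\le C\sqrt h .$$

*Proof.* Sample means form a reverse martingale. The maximal Chernoff bound and $\mathrm{kl}(\mu',\mu)\ge(\sqrt{\mu'}-\sqrt\mu)^2$ therefore give $P(\sup_{j\ge n}Z_{k,j}>x)\le2e^{-nx^2}$. This settles the moment bound for purchases.

For exits, $Y_j=a\tau_j/j$ is a sample mean of variables with mean one and with each moment bounded uniformly in $a$. The Doob and Marcinkiewicz–Zygmund inequalities give $\|\sup_{j\ge n}|Y_j-1|\|_{72}\le Cn^{-1/2}$. The negative binomial law gives $\mathbb E\binom{\tau_{10}-1}{9}^{-1}=a^9$, so $\mathbb EY_{10}^{-9}\le10^9$. By convexity and Doob's inequality, $\|\sup_{j\ge10}1/Y_j\|_9\le C$. Now apply Hölder's inequality to $Z_j^A=|Y_j-1|/Y_j$ for $j\ge10$, and note that $Z_j^A=1$ for $j<10$. Type B is identical.

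For the first consequence, indices $n\ge h$ contribute $C/h$. A dyadic block $[n,2n)$ with $n<h$ contributes at most
$$\mathbb E\sup_{j\ge n}Z_j^8\,/\,\rho_h(2n)^6\le Cn^{1/2}h^{-3/2},$$
and these terms sum to $C/h$. For the second, use $(Z-x)_+\le\min\{Z,Z^4/x^3\}$ and split the sum at $n=x^{-2}$. The third follows from the second, since $\rho_h(n)\le h^{-1/2}$ for $n\ge h$ and $\sum_{n\le h}\rho_h(n)\le4\sqrt h$. ∎

*Proof of the theorem.* Put
$$\Gamma=LT,\quad h_0=\frac{\Gamma}{Na}=\frac T{\max\{1,Na\}},\quad G=\min\{\Gamma,\sqrt{Nb\Gamma}\},\quad \nu=\max\Big\{\frac ab,\frac1T\Big\}.$$
Then $\Phi_0=MG$. Since $N\le M(1+Nb)\le2N$, the rate $\Phi$ has the order of $M\min\{\Gamma,\sqrt{(1+Nb)\Gamma}\}$.

If $Na>1$ and $T<Nb$, then $G=T$ and both claims are trivial. In all other cases,
$$\frac1{h_0\nu}=\min\Big\{1,\frac{Nb}\Gamma\Big\}=\Big(\frac G\Gamma\Big)^2. \tag{8}$$
The probabilities of an A-exit and a B-exit in a round are $\pi^A=\sum_kv_kp_k(1-\theta_k)\le L$ and $\pi^B=\sum_kv_kp_k\theta_k$.

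**Initial phase.** If $r_l\le r_k$, then $r_l\theta_l-r_k\theta_k\le1-\theta_k$. By Lemma 4.1, each round has gap at most $M\pi^A$. The phase thus costs at most $M\min\{10,\Gamma\}$ in expectation. It finishes within the horizon with probability at most $\min\{1,\Gamma^{10}\}$.

Let $\kappa=\max\{a_0/a,a/a_0\}$. The moment bounds on $Y_{10}$ give $\mathbb E\kappa^3\le C$. Both $h/h_0$ and $J/\Gamma$ lie in $[1/\kappa,\kappa]$.

Condition on this phase and use fresh outcome sequences afterwards. By (2)–(4), each later round satisfies
$$\frac{\mathrm{Gap}}M\le2\sum_lv_l(\sigma^*)p_lD_l+\big[2(|\delta|-\epsilon)_+\pi^B+4\epsilon L\big]+(1+2|\delta|)\sum_kv_k(\sigma_t)p_kO_k. \tag{9}$$
We sum the three terms over time.

**First term.** Let $d_A=\sup_j(Z_j^A-\rho_J(j))_+$ and $d_l=\nu^{-1/2}\sup_n(Z_{l,n}-\rho_h(n))_+$. At all times,
$$\tilde a\le a(1+d_A),\qquad \tilde\lambda_l\ge1/T,\qquad \lambda_l^{1/2}\le\tilde\lambda_l^{1/2}+\sqrt\nu\,d_l.$$
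So (6) gives
$$p_lD_l\le ad_A+a(1+d_A)(2d_l+d_l^2).$$
The variables $d_A$ and $d_l$ are independent. Lemma B.1 and (8) give $\mathbb Ed_A^2\le C\kappa/\Gamma$ and $\mathbb Ed_l^2\le C\kappa(G/\Gamma)^2$. The weights $v_l(\sigma^*)$ are deterministic, with $a\sum_lv_l(\sigma^*)\le L$. The expected total is therefore at most $C\kappa^{3/2}(\sqrt\Gamma+G)$.

**Second term.** Take $\epsilon=1/(2\sqrt{1+\Gamma})$. Since $\delta$ is fixed before the round, we may replace $\pi^B$ in expectation by the indicator of a B-exit. Each value of the exit counter is then charged at most once. The expected total is at most
$$2+2\,\mathbb E\sum_j(Z_j^B-\epsilon)_++4\epsilon\Gamma\le C(1+\sqrt\Gamma).$$

**Third term.** We have $1+2|\delta|\le W:=1+2\sup_jZ_j^B$. Here $\mathbb EW\le C$, and $W$ is independent of the other sequences. For positive counters, (7) and $h\le T$ give
$$(1-\tilde a/a)_+\le2J^{-1/2}+\big(Z_j^A+\rho_J(j)-2J^{-1/2}\big)_+,$$
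$$(\tilde\lambda_k^{1/2}-\lambda_k^{1/2})_+\le3h^{-1/2}+\big(Z_{k,n_k}+\rho_h(n_k)-2h^{-1/2}\big)_+.$$
Insert these into (5), and sum the constant parts using (1). For the remaining parts, first replace probabilities by indicators of A-exits or views, and then bound $1+2|\delta|$ by $W$. Each counter value is again charged at most once, so Lemma B.1 applies.

The first summand of (5) contributes at most $C(1+\sqrt J+\Gamma/\sqrt J)\le C(1+\sqrt{\kappa\Gamma})$. The second contributes at most
$$C\Big[Na+\sqrt{ab}\big(N\sqrt h+Nh_0/\sqrt h\big)\Big]\le C\big[Na+\sqrt{\kappa Nb\Gamma}\big],$$
where $Na$ pays for first views. It also contributes at most $C\Gamma$, because it is capped by $a$. Use the former bound when $\Gamma\ge Nb$ and the latter otherwise. This gives $C\sqrt\kappa\,G$.

**Total.** The conditional regret after the initial phase is at most $CM\kappa^{3/2}(1+\sqrt\Gamma+G)$. By Cauchy–Schwarz,
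$$\mathbb E[\mathrm{Reg}_T]\le M\min\{10,\Gamma\}+CM\min\{1,\Gamma^5\}(1+\sqrt\Gamma+G)\le C\Phi.$$
For known $(q,s)$, use (9) with $\tilde a=a$, $\delta=\epsilon=d_A=0$ and $\kappa=1$. Only $CMG=C\Phi_0$ remains. ∎

### B.4 Proof of Theorem 5.2

Keep $\Gamma$ and $h_0$ as above. Use $\lfloor N/2\rfloor$ *anchors* with $r=1/2$ and $\lambda=1$. The other $n=\lceil N/2\rceil$ products are *candidates*. They have $r=1$ and purchase probability $\lambda^+$ (*good*) or $\lambda^-$ (*bad*), where
$$\frac{\lambda^\pm}{1-\lambda^\pm}=\frac ab\cdot\frac{1\pm2\epsilon}{1\mp2\epsilon},\qquad 0<\epsilon\le\frac14.$$
Then $\theta^\pm=\frac12\pm\epsilon$ and $a\le p^\pm\le4a$. Writing $o^\pm$ for these odds,
$$\chi^2:=\frac{(\lambda^+-\lambda^-)^2}{\lambda^-(1-\lambda^-)}\le\frac{(o^+-o^-)^2}{o^-}\le342\,\epsilon^2\frac ab.$$

**Part 1.** Make each candidate good independently with probability $\pi=1/(32\max\{1,Na\})$. Choose $\epsilon=c\min\{1,\sqrt{Nb/\Gamma}\}$ so that $64h_0\chi^2\le1/128$.

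Fix a round. The likelihood factors over products, so the posterior is a product measure. Let $\pi_k$ be the posterior probability that $k$ is good. Call $k$ *unresolved* if the likelihood ratio of its purchase record, good against bad, lies in $[1/2,3/2]$. In that case $\pi/2\le\pi_k\le3\pi/2$.

A resolved candidate falls into one of three cases.

- It is good. This has probability at most $1/32$.
- It has more than $64h_0$ views. By (1), the expected number of such candidates is at most $N/64\le n/32$.
- It is bad, and its ratio leaves $[1/2,3/2]$ within $64h_0$ views. By Kolmogorov's martingale inequality, this has probability at most $4(e^{1/128}-1)\le1/16$.

The expected number of resolved candidates is thus at most $n/8$. Also $\mathbb E\sum_k\pi_kp^+\le1/8$. By Markov's inequality, with probability at least $1/2$ there are at least $N/4$ unresolved candidates and $\sum_k\pi_kp^+\le1/2$.

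Fix such a history and any ranking. Call its $\lceil M/4\rceil$-th anchor the *pivot*. At least $N/12$ anchors lie at or after the pivot, and at least $N/8$ unresolved candidates lie on one side of it.

Draw the types from the posterior, and then draw $S$. Products are independent under this law. With probability at least $1/2$, the set $S$ has no good candidate before the pivot. Condition on this event, which preserves independence. Recall that if independent events have probabilities summing to $x$, one of them occurs with probability at least $\frac12\min\{1,x\}$.

- *The $N/8$ candidates precede the pivot.* With probability at least $\frac34\cdot cL\cdot cMb$, the set $S$ has no anchor before the pivot, a bad candidate before it, and an anchor at or after it. Then $K$ is bad, while $r_{K^*}\theta_{K^*}\ge1/2$.
- *They follow the pivot.* Since $Na\pi=L/32$, with probability at least $cMb\cdot cL$ the set $S$ has an anchor at or before the pivot and a good candidate after it. Then $K$ is not good, while $K^*$ is good.

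In both cases, (2) gives a posterior expected gap of at least $c\epsilon LM$. Summing over rounds gives $c\epsilon LMT\ge c\Phi_0$.

**Part 2.** If $Nb>1$, then $\Phi=\Phi_0$ and part 1 applies. So let $Nb\le1$, which gives $M=N$, $L=Na$ and $a\le1/2$.

Give every candidate the purchase probability $\lambda^-$. Compare the exit probabilities $(a,b)$ and $(a',b)$, where
$$a'=a\Big(\frac{1-2\epsilon}{1+2\epsilon}\Big)^2,\qquad \epsilon=c\min\{1,\Gamma^{-1/2}\}.$$
For small $c$ we have $a'\ge a/2$. Candidates have $\theta=\frac12-\epsilon$ in the first instance and $\theta=\frac12+\epsilon$ in the second.

There are at least $N^2/5$ candidate–anchor pairs, and any ranking misorders each pair in exactly one instance. In either instance, $S$ equals a given pair with probability at least $(a/2)\,b\,(1-b)^N\ge ab/8$. Hence (2) gives
$$\mathrm{Gap}(\sigma)+\mathrm{Gap}'(\sigma)\ge\epsilon aN^2/40\quad\text{for every }\sigma. \tag{10}$$

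Only type A decisions distinguish the instances, and each contributes divergence at most $C\epsilon^2a$. The total divergence is at most $C\epsilon^2\Gamma\le1/2$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. The two regrets therefore sum to at least $\epsilon aN^2T/80\ge c\Phi$. ∎

### B.5 Proof of Proposition 5.3

**Part 1.** Define
$$\mu_i=y_i^\top\beta^\Lambda,\quad \eta_i=o_i-\mu_i,\quad \Delta_i=y_i^\top\hat\beta_{i-1}-\mu_i,\quad w_i=\|y_i\|_{\Sigma_{i-1}^{-1}},\quad \bar z_i=z_i+w_i^2,$$
and $\Psi_i=\|\hat\beta_i-\beta^\Lambda\|^2_{\Sigma_i}$. Then $\Psi_0\le1$, and the Sherman–Morrison formula gives
$$\Psi_i-\Psi_{i-1}=\underbrace{\frac{\eta_i^2w_i^2}{z_i\bar z_i}}_{P_i}+\underbrace{\frac{2\eta_i\Delta_i}{\bar z_i}}_{Q_i}-\frac{\Delta_i^2}{\bar z_i}.$$
Since $z_i\ge1/n_0$, for $n\le n_0$ we have
$$\sum_{i\le n}\frac{w_i^2}{\bar z_i}\le\sum_{i\le n}\log\Big(1+\frac{w_i^2}{z_i}\Big)=\log\frac{\det\Sigma_n}{\det\Sigma_0}\le m_y\ell. \tag{11}$$

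While $\Psi_{i-1}\le R^2$, each of $\mu_i$, $|\Delta_i|$ and $w_i$ is at most $z_i$. So $P_i\in[0,1]$ has conditional mean at most $w_i^2/\bar z_i$. Also $Q_i\in[-2,2]$ has conditional mean zero and variance at most $4\Delta_i^2/\bar z_i$. Conditionally on the past, it follows that
$$\mathbb Ee^{P_i}\le e^{2w_i^2/\bar z_i},\qquad \mathbb Ee^{Q_i/8}\le e^{\Delta_i^2/(16\bar z_i)}.$$
Apply Ville's inequality to the two resulting supermartingales, stopped when $\Psi$ first exceeds $R^2$. With probability at least $1-2e^{-\ell}$, for all $n\le n_0$ up to and including that time,
$$\Psi_n\le1+2m_y\ell+9\ell\le R^2.$$
So no exceedance occurs by view $n_0$. By (1) and Markov's inequality, there are at most $n_0$ views with probability at least $1-1/T$. On these events, $\tilde\lambda\ge\lambda$ throughout.

By (11), the determinant more than doubles in at most $2m_y\ell$ rounds, and each of these has $F_t\le1$. In any other round, $w_i^2\le z_i$, and the norm of $y_i$ under the round's initial inverse matrix is at most $\sqrt2w_i$.

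Put $\bar w_i=3Rw_i+1/n_0$. The viewed product then satisfies $\tilde\lambda\le\mu_i+\bar w_i$, and also $z_i\le\mu_i+\bar w_i$. Hence
$$f^2\le\frac{(\tilde\lambda-\mu_i)^2}{\tilde\lambda}\le\frac{\bar w_i^2}{\mu_i+\bar w_i}\le\frac{18R^2w_i^2}{z_i}+\frac2{n_0}.$$
By (11) and $x\le2\log(1+x)$ on $[0,1]$, these terms sum to at most $36R^2m_y\ell+2$.

**Part 2.** Condition on the past, the current features and $\sigma_t$. Let $G_\omega$ be the square root of the likelihood ratio of the round's exit decisions, $\omega$ against the truth. Let
$$Z_\omega=\tfrac12n^A\big(\sqrt{a^\omega}-\sqrt a\big)^2+\tfrac12n^B\big(\sqrt{b^\omega}-\sqrt b\big)^2.$$
A decision with true mean $\mu$ and predicted mean $\mu'$ multiplies $G_\omega$ by a factor whose conditional mean is at most $\exp(-\frac12(\sqrt{\mu'}-\sqrt\mu)^2)$. Thus $\mathbb E[G_\omega e^{Z_\omega}]\le1$. Also $\mathbb EG_\omega^2\le1$.

With $\eta_\omega=1-\mathbb EG_\omega$, these imply $\mathbb E[G_\omega Z_\omega]\le\eta_\omega$ and $\mathbb E(G_\omega-1)^2\le2\eta_\omega$. Therefore
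$$\mathbb E\min\{1,Z_\omega\}\le2\,\mathbb E[G_\omega Z_\omega]+P(G_\omega<\tfrac12)\le10\eta_\omega.$$
By the median property, at least half of the weight has $|\sqrt{a^\omega}-\sqrt a|\ge e_A$, and likewise for $b$. So the weighted average of $\min\{1,Z_\omega\}$ is at least $E_t/8$.

Let $W_t$ be the uniform average over $\Omega$ of the product of the factors $G_\omega$ through round $t$. Using $\log x\le x-1$, we obtain
$$\mathbb E\log(W_t/W_{t-1})\le-\mathbb E[E_t]/80.$$
The net point nearest the truth predicts every exit probability within $3/n_0$. Its divergence per decision is at most $12/n_0$, and so at most $3$ in total. Hence $\mathbb E\log W_T\ge-\log|\Omega|-3/2$. Summing over $t$ finishes the proof. ∎

### B.6 Proof of Theorem 5.4

**Lemma B.2.** *Charge an interior view of $k$ an amount in $[0,1]$ that is determined by its purchase outcome and has mean $\bar c_k$. If $V$ is the total charge of the round, then $\sum_kv_k\min\{p_k,\bar c_k\}\le3\,\mathbb E\min\{1,V\}$.*

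*Proof.* Consider first the views before which the accumulated charge is at most $1$. Their values $\bar c_k$ have the same expected sum as their actual charges, and those charges total at most $\min\{2,V\}$. For the other views, the expected sum of $p_k$ is the probability of an exit at one of them. This is at most $P(V>1)$. ∎

*Proof of the theorem.* If $m_x>T$, the bound is trivial. Otherwise, fix a round in which $\tilde\lambda\ge\lambda$, and condition on its past and its features.

Let $\sigma_\xi$ be the ranking for the draw $\xi$, and put $\alpha=(1-\xi)\hat a$. Define $\tilde\theta$, $O$ and $D$ using $\tilde a=\min\{\alpha,a\}$, so that $D=0$. Set
$$\phi_k=\min\{1,O_k+2|\delta|\tilde\theta_k\},\qquad g_k=e_A^2(1-\lambda_k)+e_B^2\lambda_k.$$
By (4) with $\epsilon=0$, the condition $I_k(\tilde a)\le I_l(\tilde a)$ implies $r_l\theta_l-r_k\theta_k\le\phi_k$.

**Step 1: bounding $\phi$.** We claim that
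$$p_k\phi_k\le4\big[(a-\tilde a)(1-\lambda_k)+b(\tilde\lambda_k-\lambda_k)+|\hat b-b|\tilde\lambda_k\big].$$

- If $|\delta|\le1$, then $\phi_k\le3O_k+2|\delta|\theta_k$, and (5) applies.
- If $\tilde a\ge a/2$, then $p_k\tilde\theta_k\le2b\tilde\lambda_k$, and (5) applies again.
- Otherwise, $p_k\le2(a-\tilde a)(1-\lambda_k)+|\hat b-b|\lambda_k$.

Next, $a-\tilde a\le\xi a+|\hat a-a|$ and $\tilde\lambda_k\le2\lambda_k+2f_k^2$. For $\zeta\in(0,1]$, we also have
$$|\mu'-\mu|\le\zeta\mu+2(\sqrt{\mu'}-\sqrt\mu)^2/\zeta.$$
Apply this with $\zeta=\gamma\le\xi$ to the exit probabilities, and with a free $\zeta$ to $\lambda_k$. Together with $\phi_k\le1$, this gives
$$p_k\phi_k\le C\Big[\xi p_k+\zeta b\lambda_k+\frac{\min\{p_k,g_k\}}\gamma+\Big(1+\frac b\zeta\Big)\min\{p_k,f_k^2\}\Big].$$
By (1), Lemma B.2 and $M_tb\le1$,
$$M_t\sum_kv_k(\sigma_\xi)p_k\phi_k\le C\Big[M\xi+M\zeta+\frac M\gamma\mathbb E[E_t\mid\xi]+\Big(M+\frac1\zeta\Big)\mathbb E[F_t\mid\xi]\Big]. \tag{12}$$
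If $\alpha\le a$, Lemma 4.1 shows that (12) bounds $\mathrm{Gap}(\sigma_\xi)$.

**Step 2: draws with $\alpha>a$.** Let $\xi_1$ be the smallest grid value with $\alpha_1:=(1-\xi_1)\hat a\le a$. Then $\xi_1/2$ is a grid value without this property. So $\xi_1/2<1-a/\hat a\le2e_A/\sqrt{\hat a}$, which gives
$$\xi_1^2\hat a\le16e_A^2. \tag{13}$$

For a nonempty set $S$, let $k=K(\sigma_\xi)$, $j=K(\sigma_{\xi_1})$ and $l=K(\sigma^*)$. Put $\varrho=I_j(\alpha_1)/I_j(\hat a)\in(0,1]$. The indices are nondecreasing in their argument, so
$$I_k(a)\le I_k(\alpha)\le I_j(\alpha)\le I_j(\hat a)=\frac{I_j(\alpha_1)}\varrho\le\frac{I_l(\alpha_1)}\varrho\le\frac{I_l(a)}\varrho.$$
Thus (4) applies with $r_l$ replaced by $\varrho r_l$, and
$$r_l\theta_l-r_k\theta_k\le\phi_k+(1-\varrho).$$
Since $\tilde\lambda_j\ge\lambda_j$,
$$1-\varrho\le\xi_1\psi_j,\qquad\text{where }\ \psi_j=\frac{\hat a(1-\lambda_j)}{\hat a(1-\lambda_j)+\hat b\lambda_j}.$$

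Recall that $\hat a>a$. If $\hat b\ge b/2$, then $p_j\psi_j\le2\hat a(1-\lambda_j)$. Otherwise $b\le12e_B^2$, and $p_j\psi_j\le\hat a(1-\lambda_j)+12e_B^2\lambda_j$. In both cases, (13) gives
$$\xi_1^2p_j\psi_j\le32\min\{p_j,g_j\}.$$

Apply (3) and Lemma B.2 to the ranking $\sigma_{\xi_1}$. The gap exceeds the bound (12) by at most
$$\frac{96M}{\xi_1}\,\mathbb E[E_t\mid\xi=\xi_1]\le\frac{192M}\gamma\,\mathbb E[E_t],$$
because $\xi_1$ is drawn with probability at least $\gamma/(2\xi_1)$.

**Step 3: summation.** We have $\mathbb E\xi\le\gamma\log_2(2/\gamma)\le C\gamma\ell$. By Proposition 5.3, rounds in which $\tilde\lambda\ge\lambda$ fails cost at most $3M$ in expectation, and $\mathbb E\sum_tF_t\le Cm_y^2\ell^2$. Therefore
$$\mathbb E[\mathrm{Reg}_T]\le C\Big[MT\gamma\ell+\frac{Mm_x\ell}\gamma+MT\zeta+\Big(M+\frac1\zeta\Big)m_y^2\ell^2\Big].$$
Substitute the value of $\gamma$ and take $\zeta=\min\{1,m_y\ell/\sqrt{MT}\}$. ∎

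### B.7 Proof of Theorem 5.5

It suffices to prove each term separately. In both constructions, we fill the catalog up to size $N$ with products whose feature is $0$. Moving these to the end never lowers revenue, so we may bound gaps using the induced ranking of the other products. Each round has at most $2M$ views in expectation.

**The term $M\sqrt{m_xT}$.** Use $m_x$ blocks of $n=\lfloor T/m_x\rfloor$ rounds. In block $i$, let $x_t$ be the $i$-th basis vector.

For each block, choose independently and uniformly one of the two instances from part 2 of B.4, with $M$ products, $a=b=1/M$ and $\epsilon=c/\sqrt n$. These choices determine the coordinates of $\beta^Q$. Set $\beta_i^S=(1-b)/\beta_i^Q$, so that $b$ is the same in all blocks. The purchase probabilities do not depend on the choices and need only one feature coordinate. All norms satisfy the required bounds.

Earlier blocks carry no information about the current choice. Within a block, the divergence is at most $C\epsilon^2a\cdot2Mn\le1/2$. By (10), each block costs at least $cM\sqrt n$ on average. The total is at least $cM\sqrt{m_xT}$.

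**The term $m_y\sqrt{MT}$.** We use Assouad's hypercube argument. Take $q=1-1/M$, $s=1$, unit revenues, $d=m_y-1$ and $\epsilon=1/(7\sqrt{MT})$.

For each $u\in\{\pm1\}^d$, create $M$ products with feature $(1,u)/\sqrt{m_y}$. Draw $\omega\in\{\pm1\}^d$ uniformly and set $\beta^\Lambda=\sqrt{m_y}\,(\frac12,\epsilon\omega)$. The purchase probabilities are $\frac12+\epsilon\langle u,\omega\rangle\in[\frac14,\frac34]$.

Flipping one coordinate of $\omega$ changes the law of the data by divergence at most $22\epsilon^2MT<1/2$. By Pinsker's inequality, in any round and position, the displayed $u$ disagrees with $\omega$ in each coordinate with probability at least $1/4$.

Here $\mathrm{Rev}(\sigma)=\sum_iq^{i-1}\lambda_{\sigma_i}$ is a nonnegative combination of the prefix sums of $\lambda$, and $\sigma^*$ maximizes all of them. For $j\le M$, the $j$-th prefix has coefficient $(1-q)q^{j-1}\ge1/(eM)$ and expected deficit at least $j\epsilon d/2$. Each round therefore has expected gap at least $cM\epsilon d$. Summing over rounds gives $c\,m_y\sqrt{MT}$. ∎
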